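\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Cc}{\mathscr{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dist}{dist}

\title{On dimension reduction for Banach space-valued\\ double dyadic martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
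A dyadic martingale $f$ in a $p$-uniformly smooth space ($1<p\leq 2$) admits an $\R^2$-valued martingale $N$ with $\|f\|^p\leq|N|^2$ and $|\Delta N|^2\leq K\|\Delta f\|^p$ along every path. We determine how far this reduction extends to double dyadic martingales, allowing any commuting, non-anticipating enlargement of the filtration. Firstly, we characterize the spaces for which $N$ can be found in some Hilbert space. The property is self-dual, it holds for $p=2$ only in isomorphs of Hilbert space, and an infinite-dimensional $L^s$ has it exactly when $p\leq s\leq p/(p-1)$. Secondly, for an infinite-dimensional space with this property and a fixed, sufficiently large $K$, the optimal target dimension for $n\times n$ martingales has order $n$. It has order $\min\{n,\log(n/\delta)\}$ if the domination may fail with probability $\delta\leq1/2$.
\end{abstract}

\section{Introduction}

Many inequalities for vector-valued martingales can be reduced to the plane. Kallenberg and Sztencel \cite{KS} showed that the norms of a Hilbert space-valued martingale and of its differences can be reproduced by an $\R^2$-valued martingale (see \cite[Proposition 5.8.3]{KW} for discrete time). Ding, Lee and Peres \cite[Lemma 4.2]{DLP} found a one-sided version for uniformly smooth spaces. Luo \cite[Lemma 3.2]{Luo} simplified it for predictably bounded differences and used it to prove Azuma-type inequalities. For dyadic martingales the result reads as follows.

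\begin{thm}[\cite{DLP,Luo}]\label{one}
Let $X$ be $p$-uniformly smooth, $1<p\leq2$. There is a constant $K$ such that every $X$-valued dyadic martingale $f$ with $f_0=0$ admits an $\R^2$-valued martingale $N$, on the filtration enlarged by independent signs, with $N_0=0$ and
\[
\|f_j\|^p\leq|N_j|^2,\qquad |N_j-N_{j-1}|^2\leq K\|f_j-f_{j-1}\|^p\qquad(j\geq1).
\]
\end{thm}

In \cite[Section 4.1]{Luo} this theorem is applied to double dyadic martingales one row at a time. That procedure does not retain the martingale property in the other index. It is therefore natural to look for a reduction which respects both indices.

Let $f=(f_{i,j})_{0\leq i,j\leq n}$ be a double dyadic martingale vanishing on the axes. We call $n$ its order and write $\Delta_{i,j}f=f_{i,j}-f_{i-1,j}-f_{i,j-1}+f_{i-1,j-1}$. A \emph{$(p,K,\delta)$-majorant} of $f$ is a Hilbert space-valued two-parameter martingale $N$, vanishing on the axes, such that
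\begin{gather}
|\Delta_{i,j}N|^2\leq K\|\Delta_{i,j}f\|^p\quad\text{a.s. for all }i,j,\label{M1}\\
\Pb\big\{\|f_{i,j}\|^p\leq|N_{i,j}|^2\text{ for all }i,j\big\}\geq1-\delta.\label{M2}
\end{gather}
The filtration of $N$ may be any commuting, non-anticipating enlargement of the dyadic one (Definition \ref{enl}). In particular, arbitrary independent randomness may be added at every site. We say that $X$ has \emph{property $(R_p)$} with constant $K$ if every $X$-valued double dyadic martingale, of any order, has a $(p,K,0)$-majorant. There are two questions.
\begin{itemize}
\item Does every $p$-uniformly smooth space have property $(R_p)$?
\item When majorants exist, in which dimension can they be found?
\end{itemize}

Taking moments reveals no obstruction. Indeed, two applications of Pisier's inequality (Theorem \ref{pisier}) give $\E\|f_{n,n}\|^p\leq C\sum_{i,j}\E\|\Delta_{i,j}f\|^p$ in every $p$-uniformly smooth space. Nevertheless the first answer is negative, as a consequence of the following characterization.

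\begin{thm}\label{main}
For a Banach space $X$ and $1<p\leq2$, the following are equivalent.
\begin{enumerate}[i)]
\item $X$ has property $(R_p)$.
\item There are a constant $C$, a Hilbert space $\HS$ and an odd map $\varphi:X\to\HS$ such that $|\varphi(x)|^2\leq C\|x\|^p$ for all $x$ and, for all finite sequences in $X$,
\begin{equation}\label{memoryless}
\Big\|\sum_kx_k\Big\|^p\leq\Big|\sum_k\varphi(x_k)\Big|^2+C\sum_k\|x_k\|^p.
\end{equation}
\item There are a constant $C$, a Hilbert space $\HS$ and odd maps $\varphi:X\to\HS$, $\psi:X^*\to\HS$ such that, for all $x\in X$ and $y\in X^*$,
\[
|\varphi(x)|^2\leq C\|x\|^p,\quad|\psi(y)|^2\leq C\|y\|^p,\quad
|y(x)-\langle\varphi(x),\psi(y)\rangle|\leq C\|x\|^p\|y\|^p.
\]
\item $X^*$ has property $(R_p)$.
\end{enumerate}
\end{thm}

The constructions behind Theorem \ref{one} choose each difference of $N$ by looking at the current position of $f$. Condition ii) says that with two parameters such information is of no use: if majorants exist, they can be built from one fixed map applied to each difference. This gives sharp restrictions on the exponent.

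\begin{cor}\label{examples}
Let $1<p\leq2$ and $q=p/(p-1)$.
\begin{enumerate}[i)]
\item A space with $(R_p)$ is isomorphic to a $p$-uniformly smooth space and to a $q$-uniformly convex space. Property $(R_2)$ holds if and only if $X$ is isomorphic to a Hilbert space.
\item An infinite-dimensional space $L^s(\mu)$, or the Schatten class $S_s$, has $(R_p)$ if and only if $p\leq s\leq q$.
\item If $X$ has $(R_p)$, then its unit ball embeds uniformly into a Hilbert space. Consequently, for some $p_0>1$ there is a $p_0$-uniformly smooth space which fails $(R_p)$ for every $p\in(1,2]$.
\end{enumerate}
\end{cor}

For example, in $L^4[0,1]$ the best exponent is $2$ with one parameter and $4/3$ with two. The last assertion of iii) uses a recent example of Cheng and Wang \cite{ChW}.

Our second theorem shows that even for $X=\ell_2$ no fixed dimension can replace the plane. We put $\log(n/0)=\infty$.

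\begin{thm}\label{dimension}
Let $1<p\leq2$ and $K\geq1$. There are $c=c(p,K)>0$ and an absolute constant $C$ such that the following hold for all integers $n,d\geq1$ and all $0\leq\delta\leq1/2$.
\begin{enumerate}[i)]
\item If $X$ is infinite-dimensional and $d<c\min\{n,\log(n/\delta)\}$, then some $X$-valued double dyadic martingale of order $n$ has no $\R^d$-valued $(p,K,\delta)$-majorant.
\item If $X$ has $(R_p)$ with constant $K$ and $d\geq C\min\{n,\log(n/\delta)\}$, then every $X$-valued double dyadic martingale of order $n$ has an $\R^d$-valued $(p,32K,\delta)$-majorant.
\end{enumerate}
\end{thm}

Part ii) uses the random projection of Johnson and Lindenstrauss \cite{JL}. That method is known to be optimal for random linear maps \cite{JW} and for embeddings of finite sets \cite{LN}. Those lower bounds do not give part i), since a majorant need not be a function of $f$ and may be much larger than $f$.

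Both theorems use martingales whose differences lie on an antidiagonal. Each difference depends on a block of row signs and a block of column signs, and the sites of the other differences see only one of these two blocks. This resembles the number-on-the-forehead model of communication complexity (see \cite{BNS}), and we borrow the standard use of inner products modulo $2$ to hide information \cite{CG}. In spirit, the implication i)$\Rightarrow$ii) of Theorem \ref{main} is akin to the passage from sketches to embeddings in \cite{AKR}. The dimension bound uses Marton's transportation inequality \cite{Ma}. The positive examples are Pisier's strictly $\theta$-Hilbertian spaces \cite{Pis2}, for which our map $\varphi$ is a variant of the one used by Daher \cite{Da}.

Section 2 fixes the setting and lists the results we quote. Section 3 proves Theorem \ref{main} and Corollary \ref{examples}, and Section 4 proves Theorem \ref{dimension}.

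All spaces are real, and complex spaces are regarded as real ones. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of any Hilbert space. From now on $1<p\leq2$, $q=p/(p-1)$ and $\theta=2/q$, so that
\begin{equation}\label{theta}
p\theta/2=p-1,\qquad p(1-\theta)=2-p.
\end{equation}

\section{Preliminaries}

\subsection{Two-parameter martingales}

Let $\varepsilon_1,\dots,\varepsilon_n,\varepsilon'_1,\dots,\varepsilon'_n$ be independent uniform signs and $\F_{i,j}=\sigma(\varepsilon_a,\varepsilon'_b:a\leq i,\ b\leq j)$. The double dyadic martingales vanishing on the axes are the processes
\[
f_{i,j}=\sum_{1\leq a\leq i}\ \sum_{1\leq b\leq j}\varepsilon_a\varepsilon'_bv_{a,b},
\]
where each $v_{a,b}$ is $\F_{a-1,b-1}$-measurable.

\begin{defn}\label{enl}
An \emph{enlargement} is a family of $\sigma$-algebras $(\G_{i,j})_{0\leq i,j\leq n}$, increasing in each index, on a probability space carrying the signs, such that
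\begin{itemize}
\item[(E1)] $\G_{i,j}$ contains $\F_{i,j}$ and is independent of $\sigma(\varepsilon_a,\varepsilon'_b:a>i,\ b>j)$;
\item[(E2)] $\G_{i,n}$ and $\G_{n,j}$ are conditionally independent given $\G_{i,j}$.
\end{itemize}
A \emph{two-parameter martingale} is a Bochner integrable process with $N_{i,j}=\E(N_{n,n}|\G_{i,j})$ for some enlargement.
\end{defn}

Condition (E1) is non-anticipation, and (E2) is the usual commutation condition (F4) of Cairoli and Walsh \cite{CW}. Our lower bounds use both. They hold for $\G_{i,j}=\F_{i,j}\vee\sigma(\zeta_{a,b}:0\leq a\leq i,\ 0\leq b\leq j)$ whenever the $\zeta_{a,b}$ are independent of each other and of the signs.

We now describe our test martingales. Let $ML\leq n$, and put $a_k=kL$ and $b_k=(M-k+1)L$. For $1\leq k\leq M$ define the random vectors in $\{\pm1\}^L$
\[
\xi_k=(\varepsilon_i)_{a_{k-1}<i\leq a_k},\qquad\eta_k=(\varepsilon'_j)_{b_{k+1}<j\leq b_k}.
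\]
Let $u_k$ be $\xi_{k,L}\eta_{k,L}$ times an $X$-valued function of the first $L-1$ coordinates of $\xi_k$ and $\eta_k$. The associated \emph{antidiagonal martingale} $f$ has $\Delta_{a_k,b_k}f=u_k$, and all its other differences are zero. Given a two-parameter martingale $N$ which vanishes on the axes and satisfies \eqref{M1}, put $z_k=\Delta_{a_k,b_k}N$ and
\[
\A_k=\G_{a_k,n},\qquad\B_k=\G_{n,b_{k+1}},\qquad\Cc_k=\G_{a_k,b_{k+1}}\qquad(0\leq k\leq M).
\]
Thus $\A_k$ increases with $k$, $\B_k$ decreases, and $\Cc_k\subseteq\A_k\cap\B_k$.

\begin{lem}\label{basic}
In this setting the following hold.
\begin{enumerate}[i)]
\item $f_{a_l,b_k}=\sum_{h=k}^lu_h$ and $N_{a_l,b_k}=\sum_{h=k}^lz_h$ for $k\leq l$.
\item $(\xi_h,\eta_h,z_h)$ is $\A_k$-measurable if $h\leq k$ and $\B_k$-measurable if $h>k$. Moreover, $\A_k$ and $\B_k$ are conditionally independent given $\Cc_k$.
\item If $g_k$ is a real function of the first $L-1$ coordinates of $\xi_k$ and $\eta_k$, then $g_1z_1,\dots,g_Mz_M$ are orthogonal in $L^2(\HS)$.
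\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{M1}, the $z_h$ are the only nonzero differences of $N$. Also, $a_h\leq a_l$ and $b_h\leq b_k$ exactly when $k\leq h\leq l$. This gives i). The triple in ii) is $\G_{a_h,b_h}$-measurable, and the last assertion of ii) is (E2). Finally, (E2) gives $\E(N_{i,j}|\G_{i-1,n})=N_{i-1,j}$ for every $j$, whence $\E(z_l|\G_{a_l-1,n})=0$. For $k<l$ the variable $g_lg_kz_k$ is $\G_{a_l-1,n}$-measurable, and iii) follows.
\end{proof}

\subsection{Tools from Banach space theory and information theory}

A space is $p$-uniformly smooth if $\frac12(\|x+\tau y\|+\|x-\tau y\|)\leq1+C\tau^p$ for all unit vectors $x,y$ and all $\tau>0$. Such a space is reflexive and has type $p$. Its dual is $q$-uniformly convex and has cotype $q$.

\begin{thm}[\cite{Pis1}]\label{pisier}
$X$ is isomorphic to a $p$-uniformly smooth space if and only if $\E\|\sum_jd_j\|^p\leq C\sum_j\E\|d_j\|^p$ for some $C$ and all finite $X$-valued dyadic martingale difference sequences. Every super-reflexive space has this property for some $p>1$.
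\end{thm}

Let $X=[X_0,X_1]_\theta$ be a complex interpolation space, $0<\theta<1$. Every $x\in X$ equals $F(\theta)$ for some $F$ in Calder\'on's space of analytic functions on the strip $0\leq\operatorname{Re}z\leq1$, with $\|F(j+it)\|_{X_j}\leq2\|x\|$ for $j=0,1$ and $t\in\R$. By \cite[Lemma 4.3.2]{BL}, there are probability measures $m_0,m_1$ on $\R$ such that every $F$ in that space satisfies
\begin{equation}\label{calderon}
\|F(\theta)\|_X\leq\Big(\int\|F(it)\|_{X_0}\,dm_0(t)\Big)^{1-\theta}\Big(\int\|F(1+it)\|_{X_1}\,dm_1(t)\Big)^{\theta}.
\end{equation}

We write $\KL$ for relative entropy, with natural logarithms, and $\dist$ for the Hamming distance.

\begin{thm}[\cite{Ma}]\label{marton}
Every probability measure $\mu$ on $\{\pm1\}^D$ has a coupling with the uniform measure $\upsilon$ whose expected Hamming distance is at most $\sqrt{D\,\KL(\mu\|\upsilon)/2}$.
\end{thm}

Finally, data processing applied to the indicator of an event $A$ gives
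\begin{equation}\label{entropy}
\Q(A)\log\frac1{\Pb(A)}\leq\KL(\Q\|\Pb)+\log2.
\end{equation}

\section{Hilbert space-valued majorants for double dyadic martingales}

The main work in this section is to extract the map $\varphi$ from the majorants of antidiagonal martingales. We first show that the $k$-th block can be hidden from all the others. For a real function $\chi$ on $\{\pm1\}^L\times\{\pm1\}^L$, let $\|\chi\|_{op}$ be the norm of the integral operator with kernel $\chi$ on $L^2$ of the uniform probability measure.

\begin{lem}\label{hide}
Let $A$ and $B$ be bounded random vectors in a Hilbert space, measurable with respect to $\A_{k-1}$ and $\B_k$ respectively. Then
\[
\big|\E\,\chi(\xi_k,\eta_k)\langle A,B\rangle\big|\leq\|\chi\|_{op}\|A\|_\infty\|B\|_\infty.
\]
\end{lem}

\begin{proof}
Put $\mathscr D=\G_{a_{k-1},b_{k+1}}$. The pair $(\eta_k,A)$ is $\G_{a_{k-1},n}$-measurable and $(\xi_k,B)$ is $\G_{n,b_{k+1}}$-measurable. By (E2) these pairs are conditionally independent given $\mathscr D$. Hence
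\[
\E\big(\chi(\xi_k,\eta_k)\langle A,B\rangle\,\big|\,\mathscr D\big)=4^{-L}\sum_{\xi,\eta}\chi(\xi,\eta)\langle\bar A(\eta),\bar B(\xi)\rangle,
\]
where $\bar A(\eta)=2^L\E(A\one_{\{\eta_k=\eta\}}|\mathscr D)$ and $\bar B(\xi)=2^L\E(B\one_{\{\xi_k=\xi\}}|\mathscr D)$. By (E1), $|\bar A(\eta)|\leq\|A\|_\infty$ and $|\bar B(\xi)|\leq\|B\|_\infty$. An operator on $L^2$ has the same norm on Hilbert space-valued functions, and the estimate follows.
\end{proof}

\begin{prop}\label{extract}
If $X$ has $(R_p)$ with constant $K$, then condition ii) of Theorem \ref{main} holds with $C=K$.
\end{prop}

\begin{proof}
We first construct $\varphi$ on a finite symmetric set $Z\subseteq X$ containing $0$.

{\bf Step I. The test martingale.} Enumerate $Z$, with repetitions, as $(x_\lambda)_{\lambda\in\{\pm1\}^r}$. Let $W=\{\pm1\}\times\{\pm1\}^r$. For $w=(\sigma,\lambda)\in W$ put $x(w)=\sigma x_\lambda$ and $\bar w=(-\sigma,\lambda)$. Fix $w^0$ with $x(w^0)=0$.

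Let $M,t$ be large integers, $L=(r+1)t+1$ and $n=ML$. Split $\{1,\dots,L-1\}$ into sets $J_0,\dots,J_r$ of size $t$, and define
\[
H_\alpha(\xi,\eta)=\prod_{i\in J_\alpha}\max\{\xi_i,\eta_i\},\qquad
\omega(\xi,\eta)=(\xi_L\eta_LH_0,H_1,\dots,H_r)\in W.
\]
Put $\omega_k=\omega(\xi_k,\eta_k)$ and $u_k=x(\omega_k)$. Let $N$ be a $(p,K,0)$-majorant of the resulting antidiagonal martingale. Then
\begin{equation}\label{pathwise}
|z_k|^2\leq K\|x(\omega_k)\|^p,\qquad\Big\|\sum_{k=1}^Mx(\omega_k)\Big\|^p\leq\Big|\sum_{k=1}^Mz_k\Big|^2\quad\text{a.s.}
\end{equation}

{\bf Step II. Removing the conditioning on other blocks.} The kernel $\max\{\xi,\eta\}$ on $\{\pm1\}^2$ is a Hadamard matrix and has operator norm $2^{-1/2}$. If $\chi$ is a nontrivial character of the group $W$, then $\chi\circ\omega$ is a tensor product of at least $t$ such kernels with kernels of norm one. Thus $\|\chi\circ\omega\|_{op}\leq2^{-t/2}$. Put
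\[
\rho_k(w)=|W|\one_{\{\omega_k=w\}}=1+\sum_{\chi\neq1}\chi(w)\chi(\omega_k).
\]
For $A,B$ as in Lemma \ref{hide} we obtain
\begin{equation}\label{remove}
\big|\E(\rho_k(w)-1)\langle A,B\rangle\big|\leq|W|2^{-t/2}\|A\|_\infty\|B\|_\infty.
\end{equation}

Define $\Phi_k(w)=\rho_k(w)z_k$, regarded as a vector of the Hilbert space $L^2(\HS)$. Fix $w_1,\dots,w_M\in W$ and $k\neq l$, and put $\rho=\prod_h\rho_h(w_h)$. In $\E\rho\langle z_k,z_l\rangle$ we remove the factors $\rho_h(w_h)$, $h\notin\{k,l\}$, one at a time. When the factor with index $h$ is removed, Lemma \ref{basic} ii) shows that the remaining product has the form $\langle A,B\rangle$, with $A$ measurable for $\A_{h-1}$ and $B$ for $\B_h$. Here $A,B$ are $\HS$-valued if $h$ lies between $k$ and $l$, and real-valued otherwise. So \eqref{remove} applies. It applies in the same way to products without $\langle z_k,z_l\rangle$. Therefore
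\begin{equation}\label{decouple}
\begin{gathered}
\E\rho\langle z_k,z_l\rangle=\langle\Phi_k(w_k),\Phi_l(w_l)\rangle+O(2^{-t/2}),\\
\E\rho=1+O(2^{-t/2}),\qquad\E\rho_k(w_k)\rho_l(w_l)=1+O(2^{-t/2}),
\end{gathered}
\end{equation}
with constants depending only on $M,r,K$ and $Z$.

{\bf Step III. Averaging over the blocks.} Below, $o(1)$ denotes a quantity which tends to zero when first $t\to\infty$ and then $M\to\infty$, in the sense of iterated upper limits of its absolute value. Put $\Phi(w)=M^{-1}\sum_k\Phi_k(w)$. All the $\Phi_k(w)$ have norm at most $\Lambda=|W|\sqrt K\max_{x\in Z}\|x\|^{p/2}$, which does not depend on $M$ or $t$. Hence
\begin{equation}\label{average}
\langle\Phi(w),\Phi(w')\rangle=\frac1{M(M-1)}\sum_{k\neq l}\langle\Phi_k(w),\Phi_l(w')\rangle+o(1).
\end{equation}
By \eqref{pathwise}, $\langle\Phi_k(w),\Phi_l(w)\rangle\leq K\|x(w)\|^p\,\E\rho_k(w)\rho_l(w)$. So \eqref{decouple} and \eqref{average} give
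\begin{equation}\label{size}
|\Phi(w)|^2\leq K\|x(w)\|^p+o(1).
\end{equation}
The function $\rho_k(w)+\rho_k(\bar w)$ is at most $|W|$ and depends only on the first $L-1$ coordinates of $\xi_k$ and $\eta_k$. By Lemma \ref{basic} iii),
\begin{equation}\label{odd}
|\Phi(w)+\Phi(\bar w)|^2\leq\Lambda^2/M.
\end{equation}

Now fix $w^1,\dots,w^m\in W$. Given distinct indices $k_1,\dots,k_m\leq M$, let $w_{k_i}=w^i$, and let $w_h=w^0$ for all other $h$. On the event $\{\rho\neq0\}$ we have $z_h=0$ for those other indices. We multiply the second inequality of \eqref{pathwise} by $\rho$, expand the square and integrate. By \eqref{decouple},
\[
\Big\|\sum_ix(w^i)\Big\|^p\leq K\sum_i\|x(w^i)\|^p+\sum_{i\neq j}\langle\Phi_{k_i}(w^i),\Phi_{k_j}(w^j)\rangle+O(2^{-t/2}).
\]
Average over all choices of $k_1,\dots,k_m$, use \eqref{average}, and add the nonnegative terms $|\Phi(w^i)|^2$. This yields
\begin{equation}\label{dominate}
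\Big\|\sum_ix(w^i)\Big\|^p\leq K\sum_i\|x(w^i)\|^p+\Big|\sum_i\Phi(w^i)\Big|^2+o(1).
\end{equation}

{\bf Step IV. Compactness.} The Gram matrices of $(\Phi(w))_{w\in W}$ are bounded. Take a subsequential limit in $t$ for each $M$, and then a subsequential limit in $M$. The limit is the Gram matrix of vectors $\Phi_\infty(w)$ which satisfy \eqref{size} and \eqref{dominate} without error terms. By \eqref{odd}, $\Phi_\infty(\bar w)=-\Phi_\infty(w)$. For each pair $\pm x$ of nonzero points of $Z$, choose $w$ with $x(w)=x$ and put $\varphi_Z(\pm x)=\pm\Phi_\infty(w)$. Put $\varphi_Z=0$ at all other points of $X$. This map has the required properties on $Z$.

The kernels $\langle\varphi_Z(x),\varphi_Z(x')\rangle$ are bounded in absolute value by $K(\|x\|\|x'\|)^{p/2}$. By Tychonoff's theorem they have a pointwise cluster point as $Z$ increases to $X$. It is positive semidefinite, so it has the form $\langle\varphi(x),\varphi(x')\rangle$. Each instance of oddness, of the bound on $|\varphi(x)|$ and of \eqref{memoryless} is a closed condition on finitely many values of the kernel. Hence $\varphi$ satisfies all of them.
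\end{proof}

The passage to the dual space needs a version of \eqref{memoryless} with real coefficients. Given $\varphi$ and $C$ as in condition ii), and a finitely supported function $\gamma:X\to\R$, put
\[
S\gamma=\sum_x\gamma(x)x,\qquad T\gamma=\sum_x\gamma(x)\varphi(x),\qquad V(\gamma)=2C\sum_x|\gamma(x)|\,\|x\|^p.
\]

\begin{lem}\label{real}
For every such $\gamma$ we have $\|S\gamma\|\leq2V(\gamma)^{1-\theta}|T\gamma|^\theta$.
\end{lem}

\begin{proof}
Let $P_x$ be independent Poisson variables with means $|\gamma(x)|$. Apply \eqref{memoryless} to the sequence containing $P_x$ copies of $\operatorname{sgn}(\gamma(x))x$ for each $x$, and take expectations. By Jensen's inequality and the oddness of $\varphi$,
\[
\|S\gamma\|^p\leq|T\gamma|^2+\sum_x|\gamma(x)|\big(|\varphi(x)|^2+C\|x\|^p\big)\leq|T\gamma|^2+V(\gamma).
\]
Replacing $\gamma$ by $\tau\gamma$ gives $\|S\gamma\|^p\leq\tau^{2-p}|T\gamma|^2+\tau^{1-p}V(\gamma)$ for all $\tau>0$. If $V(\gamma)=0$, then $S\gamma=0$. If $T\gamma=0$, let $\tau\to\infty$. Otherwise take $\tau=V(\gamma)/|T\gamma|^2$ and use \eqref{theta}.
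\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The implication i)$\Rightarrow$ii) is Proposition \ref{extract}.

ii)$\Rightarrow$i). Write $\Delta_{i,j}f=\varepsilon_i\varepsilon'_jv_{i,j}$, let $(e_{i,j})$ be an orthonormal basis of $\R^{n\times n}$, and set
\begin{equation}\label{explicit}
\Delta_{i,j}N=\varepsilon_i\varepsilon'_j\big(\varphi(v_{i,j})\oplus\sqrt C\,\|v_{i,j}\|^{p/2}e_{i,j}\big).
\end{equation}
This defines a double dyadic martingale. Since $\varphi$ is odd, the first component of $\Delta_{i,j}N$ is $\varphi(\Delta_{i,j}f)$. By \eqref{memoryless}, $N$ is a $(p,2C,0)$-majorant.

ii)$\Rightarrow$iii). Let $y\in X^*$. Since $p(1-\theta)+p\theta/2=1$, Lemma \ref{real} gives
\[
|y(S\gamma)|\leq2\big(\|y\|^pV(\gamma)\big)^{1-\theta}\big(\|y\|^{p/2}|T\gamma|\big)^\theta\leq2\|y\|^{p/2}|T\gamma|+2\|y\|^pV(\gamma).
\]
By the Hahn--Banach theorem, the functional $(T\gamma,\gamma)\mapsto y(S\gamma)$ extends to all pairs $(h,\gamma)$ with $h\in\HS$, dominated by the seminorm $2\|y\|^{p/2}|h|+2\|y\|^pV(\gamma)$. Its restriction to $\HS$ is given by a vector $\psi(y)$ with
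\[
|\psi(y)|\leq2\|y\|^{p/2},\qquad|y(S\gamma)-\langle T\gamma,\psi(y)\rangle|\leq2\|y\|^pV(\gamma).
\]
Take $\gamma=\one_{\{x\}}$, and replace $\psi(y)$ by $(\psi(y)-\psi(-y))/2$ to make it odd.

iii)$\Rightarrow$ii). Let $V=\sum_k\|x_k\|^p>0$ and $b=V^{-1/2}|\sum_k\varphi(x_k)|$. Every $y$ of norm $V^{-1/p}$ satisfies $y(\sum_kx_k)\leq\sqrt C\,b+C$. Therefore
\[
\Big\|\sum_kx_k\Big\|^p\leq V\big(1+(\sqrt C\,b+C)^2\big)\leq2C\Big|\sum_k\varphi(x_k)\Big|^2+(1+2C^2)V.
\]
So $\sqrt{2C}\,\varphi$ satisfies ii) with constant $1+2C^2$.

Thus i), ii) and iii) are equivalent. Since $X$ norms $X^*$, the last argument also works with $x$ and $y$ interchanged, and shows that iii) implies iv). Conversely, if $X^*$ has $(R_p)$, then so does $X^{**}$, and hence so does its subspace $X$.
\end{proof}

Complex interpolation provides the examples which show that our restrictions on $p$ are sharp.

\begin{prop}\label{interpolation}
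Let $1<p<2$ and $\theta=2/q$. If $X=[X_0,X_1]_\theta$ and $X_1$ is a Hilbert space, then $X$ has $(R_p)$.
\end{prop}

\begin{proof}
For $x\neq0$ choose $F_x$ in Calder\'on's space with $F_x(\theta)=x$ and boundary norms at most $2\|x\|$, in such a way that $F_{-x}=-F_x$. Put $G_x(z)=\|x\|^{p(\theta-z)/2}F_x(z)$ and $G_0=0$. Then $G_x(\theta)=x$, and by \eqref{theta},
\[
\|G_x(it)\|_{X_0}\leq2\|x\|^p,\qquad\|G_x(1+it)\|_{X_1}\leq2\|x\|^{p/2}.
\]
Let $\varphi(x)=G_x(1+i\,\cdot)\in L^2(m_1;X_1)$. This map is odd and $|\varphi(x)|^2\leq4\|x\|^p$. Applying \eqref{calderon} to $\sum_kG_{x_k}$, we get
\[
\Big\|\sum_kx_k\Big\|^p\leq\Big(2\sum_k\|x_k\|^p\Big)^{2-p}\Big|\sum_k\varphi(x_k)\Big|^{2(p-1)}\leq2\sum_k\|x_k\|^p+\Big|\sum_k\varphi(x_k)\Big|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
i) If $(d_j)$ is a dyadic martingale difference sequence, then so is $(\varphi(d_j))$, because $\varphi$ is odd. By orthogonality and \eqref{memoryless}, $\E\|\sum_jd_j\|^p\leq2C\sum_j\E\|d_j\|^p$. So Theorem \ref{pisier} applies to $X$, and by Theorem \ref{main} also to $X^*$. This gives both renormings. For $p=2$ the space has type $2$ and cotype $2$, so it is isomorphic to a Hilbert space by Kwapie\'n's theorem \cite{Kw}. Conversely, a suitably scaled isomorphism onto a Hilbert space serves as $\varphi$.

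ii) These spaces contain $\ell_s$, which has type $p$ and cotype $q$ only if $p\leq s\leq q$. Conversely, let $p\leq s\leq q$. The case $p=2$ is covered by i). For $p<2$ there is $s_0\in[1,\infty]$ with $1/s=(1-\theta)/s_0+\theta/2$. For the complex spaces we then have $L^s=[L^{s_0},L^2]_\theta$ and $S_s=[S_{s_0},S_2]_\theta$, so Proposition \ref{interpolation} applies. The real spaces are subspaces of the complex ones.

iii) Define $\Theta(x)=\inf\{|T\gamma|^2+V(\gamma):S\gamma=x\}$. This function is convex and $0\leq\Theta(x)\leq3C\|x\|^p$. Hence it is Lipschitz on the unit ball, say with constant $\Lambda$. Let $x,x'$ lie in the unit ball, and let $\gamma,\gamma'$ attain the respective infima up to $\beta>0$. Testing $\Theta(\frac{x+x'}2)$ with $\frac{\gamma+\gamma'}2$ and using the parallelogram law gives
\[
\tfrac14|T\gamma-T\gamma'|^2\leq\tfrac12\big(\Theta(x)+\Theta(x')\big)-\Theta\big(\tfrac{x+x'}2\big)+\beta\leq\tfrac\Lambda2\|x-x'\|+\beta.
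\]
The case $x=x'$ shows that $T\gamma$ converges to a limit $g(x)$ along minimizing sequences. The general case, together with Lemma \ref{real} applied to $\gamma-\gamma'$, then yields
\[
|g(x)-g(x')|^2\leq2\Lambda\|x-x'\|,\qquad\|x-x'\|\leq2(6C)^{1-\theta}|g(x)-g(x')|^\theta.
\]
So $g$ is a uniform embedding. By \cite[Theorem A]{ChW}, there is a super-reflexive space whose unit sphere does not embed uniformly into any Hilbert space. It fails $(R_p)$ for every $p\in(1,2]$. By Theorem \ref{pisier} it has an equivalent $p_0$-uniformly smooth norm for some $p_0>1$, and $(R_p)$ is invariant under isomorphisms.
\end{proof}

\section{The optimal dimension of the target space}

We now prove Theorem \ref{dimension}. The sum of $m$ differences of a majorant is typically of order $\sqrt m$. In low dimension, fixing these differences approximately costs little entropy. Enough freedom then remains to make the corresponding differences of $f$ nearly parallel.

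Fix an integer $m=m(p,K)\geq2$ with $(m/2)^p>36Km$, and put
\[
c_1=\big\lceil128m^2\big(\log4+m\log(5\sqrt m)\big)\big\rceil,\qquad D=c_1d,\qquad L=D+1.
\]
Let $X$ be infinite-dimensional. By Dvoretzky's theorem \cite{Dv} there is a linear map $J:\R^D\to X$ with $|x|\leq\|Jx\|\leq2|x|$. For $ML\leq n$, consider the antidiagonal martingale given by
\begin{equation}\label{test}
U_k=\xi_{k,L}\eta_{k,L}\,(\xi_{k,i}\eta_{k,i})_{i=1}^D\in\{\pm1\}^D,\qquad u_k=D^{-1/2}JU_k.
\end{equation}
Let $N$ be an $\R^d$-valued two-parameter martingale which vanishes on the axes and satisfies \eqref{M1}. Then $|z_k|\leq2\sqrt K$. For $I=\{k_0+1,\dots,k_0+m\}\subseteq\{1,\dots,M\}$, define the event
\[
F_I=\Big\{\Big|\sum_{k\in I}z_k\Big|^2<\Big\|\sum_{k\in I}u_k\Big\|^p\Big\}.
\]

\begin{lem}\label{failure}
If $B\in\A_{k_0}$ and $\Pb(B)\geq1/2$, then $\Pb(B\cap F_I)\geq e^{-2mD}$.
\end{lem}

\begin{proof}
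{\bf Step I. Fixing the differences of $N$.} The ball of radius $2\sqrt K$ in $\R^d$ has a $\sqrt{K/m}$-net with at most $(5\sqrt m)^d$ points. Let $\tau_k$ be the net point nearest to $z_k$, with ties broken by a fixed order. By orthogonality and Markov's inequality, the event $B\cap\{|\sum_Iz_k|\leq4\sqrt{Km}\}$ has probability at least $1/4$. By the pigeonhole principle there are net points $y_k$, $k\in I$, with $|\sum_Iy_k|\leq5\sqrt{Km}$, such that
\[
\Omega_0=B\cap\{\tau_k=y_k\text{ for all }k\in I\}
\]
has probability at least $\frac14(5\sqrt m)^{-md}$. Put $\Q=\Pb(\,\cdot\,|\Omega_0)$. Then
\begin{equation}\label{small}
\Big|\sum_{k\in I}z_k\Big|^2\leq36Km\ \text{ on }\Omega_0,\qquad
\kappa:=\KL(\Q\|\Pb)=\log\frac1{\Pb(\Omega_0)}\leq\frac D{128m^2}.
\end{equation}

{\bf Step II. Coupling neighbouring blocks.} Let $I'=I\setminus\{k_0+m\}$ and $k\in I'$. The event $\Omega_0$ is the intersection of an event in $\A_k$ with an event in $\B_k$. So the density of $\Q$ factorizes, and $\A_k,\B_k$ remain conditionally independent given $\Cc_k$ under $\Q$.

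Let $\mu_k$ and $\nu_k$ be the conditional laws under $\Q$ of $U_k$ and $U_{k+1}$ given $\Cc_k$. Under $\Pb$ both conditional laws equal the uniform measure $\upsilon$. Indeed, $\xi_k$ and $\eta_{k+1}$ are $\Cc_k$-measurable, while $(\eta_k,\xi_{k+1})$ is independent of $\Cc_k$ by (E1). The chain rule and data processing give
\[
\E_\Q\KL(\mu_k\|\upsilon)\leq\kappa,\qquad\E_\Q\KL(\nu_k\|\upsilon)\leq\kappa.
\]
Let $\pi_k$ be the lexicographically first coupling of $\mu_k$ and $\nu_k$ that minimizes the expected Hamming distance. It is $\Cc_k$-measurable. By Theorem \ref{marton}, the triangle inequality for transportation cost and Jensen's inequality,
\begin{equation}\label{cost}
\E_\Q\sum_{x,x'}\pi_k(x,x')\dist(x,x')\leq\sqrt{2D\kappa}\leq\frac D{8m}.
\end{equation}

{\bf Step III. Realizing all the couplings at once.} For $k\in I'$ define, $\Q$-almost surely,
\[
R_k=\frac{\pi_k(U_k,U_{k+1})}{\mu_k(U_k)\,\nu_k(U_{k+1})}.
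\]
Conditional independence gives $\E_\Q(R_k|\A_k)=\E_\Q(R_k|\B_k)=1$. Moreover, $R_k$ is measurable for $\Cc_k\vee\sigma(U_k,U_{k+1})$. This $\sigma$-algebra is contained in $\A_l$ for $l>k$ and in $\B_l$ for $l<k$.

Let $Y\geq0$ be measurable for $\Cc_k\vee\sigma(U_k,U_{k+1})$. In $\E_\Q(Y\prod_{l\in I'}R_l)$ we remove the factors with $l>k$ in decreasing order, by conditioning on $\A_l$. We then remove those with $l<k$ in increasing order, by conditioning on $\B_l$. Hence
\[
\E_\Q\Big(Y\prod_{l\in I'}R_l\Big)=\E_\Q(YR_k).
\]
It follows that $d\Q'=\prod_{l\in I'}R_l\,d\Q$ defines a probability measure carried by $\Omega_0$. For each $k\in I'$ it agrees with $\Q$ on $\Cc_k$, and under it $(U_k,U_{k+1})$ has conditional law $\pi_k$ given $\Cc_k$. By \eqref{cost} and Markov's inequality, the event
\[
A=\Omega_0\cap\Big\{\sum_{k\in I'}\dist(U_k,U_{k+1})\leq D/4\Big\}
\]
satisfies $\Q'(A)\geq1/2$. On $A$ we have $\langle U_k,U_{k_0+1}\rangle\geq D/2$ for every $k\in I$, so $\|\sum_Iu_k\|\geq m/2$. By \eqref{small} and the choice of $m$, $A\subseteq B\cap F_I$.

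{\bf Step IV. Returning to $\Pb$.} Since $R_k\leq1/\nu_k(U_{k+1})$, the quantity $\E_{\Q'}\log R_k$ is at most the expected entropy of $\nu_k$, which is at most $D\log2$. Thus $\KL(\Q'\|\Pb)\leq\kappa+(m-1)D\log2$. By \eqref{entropy},
\[
\log\frac1{\Pb(A)}\leq2\big(\kappa+\log2+(m-1)D\log2\big)\leq2mD.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{dimension}]
i) Take $c=1/(4mc_1)$. The hypothesis says that $4mD<\min\{n,\log(n/\delta)\}$. Let $g=\lfloor n/(mL)\rfloor$, so that $g\geq n/(4mD)>1$, and let $M=gm$. Suppose that the martingale \eqref{test} has an $\R^d$-valued $(p,K,\delta)$-majorant.

Split $\{1,\dots,M\}$ into consecutive intervals $I_1,\dots,I_g$ of length $m$. By Lemma \ref{basic} i) and \eqref{M2}, the union of the events $F_{I_j}$ has probability at most $\delta$. Let $B_j$ be the event that none of $F_{I_1},\dots,F_{I_{j-1}}$ occurs. Then $B_j\in\A_{(j-1)m}$ and $\Pb(B_j)\geq1-\delta\geq1/2$. The events $B_j\cap F_{I_j}$ are disjoint, so Lemma \ref{failure} gives
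\[
\delta\geq ge^{-2mD}\geq\frac n{4mD}e^{-2mD}\geq ne^{-4mD}.
\]
This contradicts $4mD<\log(n/\delta)$.

ii) By Proposition \ref{extract} and \eqref{explicit}, $f$ has a $(p,2K,0)$-majorant $N$ which is itself double dyadic. Its values span a finite-dimensional Hilbert space. Let $\Gamma$ be a Gaussian matrix from that space to $\R^d$, independent of the signs, with independent centered entries of variance $1/d$. By the usual chi-square estimates, for each fixed $h$ the inequalities
\begin{equation}\label{jl}
|h|/2\leq|\Gamma h|\leq2|h|
\end{equation}
fail with probability at most $2e^{-c_0d}$, where $c_0>0$ is absolute.

If $d\geq Cn$, some realization of $\Gamma$ satisfies \eqref{jl} for all of the at most $2n^24^n$ values of the $N_{i,j}$ and $\Delta_{i,j}N$. Then $2\Gamma N$ is a $(p,32K,0)$-majorant.

If $d\geq C\log(n/\delta)$, put $\G_{i,j}=\F_{i,j}\vee\sigma(\Gamma)$ and
\[
\Delta_{i,j}N'=2\Gamma\Delta_{i,j}N\cdot\one_{\{|\Gamma\Delta_{i,j}N|\leq2|\Delta_{i,j}N|\}}.
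\]
The indicator is $\G_{i-1,j-1}$-measurable, so $N'$ is a two-parameter martingale. It satisfies \eqref{M1} with constant $32K$. Outside an event of probability at most $4n^2e^{-c_0d}\leq\delta$, the inequalities \eqref{jl} hold for all the realized vectors $N_{i,j}$ and $\Delta_{i,j}N$. There $N'=2\Gamma N$, and $|N'_{i,j}|^2\geq|N_{i,j}|^2\geq\|f_{i,j}\|^p$ for all $i,j$.
\end{proof}

\end{document}
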